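# LAGUERRE ESTIMATION UNDER A POINT CONSTRAINT: ORACLE INEQUALITIES AND OPTIMAL PRICE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We estimate a function $s$ on $\mathbb R^+$ whose value $s(0)=c$ is known. The oracle inequality of Comte and Dion for this problem has a factor 6 in front of the squared bias and an additional bias term. We construct a correction that applies to any preliminary estimator with summable Laguerre coefficients. Under their penalty conditions, taken uniformly in the dimension, it gives an oracle inequality with factor 1 and no additional bias. When $s$ has summable coefficients, the correction also controls the error in every Sobolev-Laguerre norm of order larger than one. For densities, preserving these errors up to constants with high probability increases the squared $\mathbb L^2$ loss by order $\log n/n$ for direct observations and $\log^2 n/n$ under multiplicative censoring, if the preliminary estimator has dimension at most $n/(3\log n)$. Under additive Gamma noise of integer shape $p$, the order is $(\log n/n)^{\alpha/(\alpha+p)}$ if the preliminary error is bounded in the norm of order $\alpha>1$. A lower bound for $c=1$ shows that the three orders are optimal.

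Keywords. Constrained estimator, Laguerre basis, lower bound, oracle inequality

AMS Classification. 62G05-62G07

## 1. INTRODUCTION

Some kinds of prior information can be imposed on an estimator at no cost. Monotonicity and convexity, for instance, can be enforced without increasing the error in suitable norms, see Chernozhukov *et al.* (2009) and Chen *et al.* (2018). A known value at one point is of a different nature, because evaluation at a point is not continuous on $\mathbb L^2$. We ask how much it costs to impose such a value.

Let $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$, be the Laguerre basis of $\mathbb L^2(\mathbb R^+)$, and $a_j(s)=\langle s,\varphi_j\rangle$. Write $s_m$ for the projection of $s$ on $\mathcal S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$, and let $\widehat s_m=\sum_{j<m}\widehat a_j\varphi_j$ be an unbiased estimator of $s_m$. Comte and Dion (2017) project $\widehat s_m$ on $\{t\in\mathcal S_m:t(0)=c\}$; we call the result $\overline s_m$. Their main result, Theorem 2.5, gives a data-driven $\overline m$ such that

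$$\mathbb E\|\overline s_{\overline m}-s\|^2\le\inf_m\Big\{6\,\mathbb E\|\widehat s_m-s\|^2+2B_m+12\,\mathrm{pen}(m)\Big\}+C\frac{\log^an}{n},\qquad B_m=\frac1m\Big(\sum_{j\ge m}a_j(s)\Big)^2. \tag{1.1}$$

Here $\mathrm{pen}(m)$ is a penalty bounding the variance and $a\in\{0,1,2\}$. To our knowledge, (1.1) is the best oracle inequality available for this problem. Without constraint, sharper selection results (Lerasle, 2012) and smaller variance bounds (Comte and Genon-Catalot, 2018) are known. They cannot remove $B_m$, which is part of the exact risk of $\overline s_m$. We show that this term can cost a power of $n$.

Under the conditions behind (1.1), taken uniformly in $m$, we build $\widetilde s$ with $\widetilde s(0)=c$ and

$$\mathbb E\|\widetilde s-s\|^2\le\inf_m\big\{\|s-s_m\|^2+6\,\mathrm{pen}(m)\big\}+C\frac{\log^an}{n}. \tag{1.2}$$

An $\mathbb L^2$ bound is only part of the answer. Any value at 0 can be obtained by adding a very thin spike, as Chhor *et al.* (2022) observe for interpolation in regression, and a spike brings no accuracy near 0. Our main theorem therefore bounds the $\mathbb L^2$ error and, simultaneously, the errors in all Sobolev-Laguerre norms $\|\cdot\|_\gamma$, $\gamma>1$, for which evaluation at 0 is continuous. It starts from an arbitrary preliminary estimator with summable coefficients, called the pilot.

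This leads to a notion of price: the increase in squared $\mathbb L^2$ loss needed to impose the constraint while keeping the Sobolev errors within constant factors, with probability at least $1-1/n$. For a density $f$ with summable coefficients, we obtain the following orders.

| Observation | Price | Condition on the pilot $\check f$ |
|---|---|---|
| $X$ | $\log n/n$ | dimension at most $n/(3\log n)$ |
| $XU$, $U$ uniform on $[0,1]$ | $\log^2n/n$ | dimension at most $n/(3\log n)$ |
| $X+V$, $V$ Gamma of integer shape $p$ | $(\log n/n)^{\alpha/(\alpha+p)}$ | $\Vert\check f-f\Vert_\alpha$ bounded, $\alpha>1$ |

For $c=1$, none of them can be improved, logarithms included.

Several tools are borrowed. Improving an estimator by projection on confidence intervals is the method of Alquier (2008). That shrinkage preserves smoothness in many norms at once goes back to Donoho (1995), and block thresholding is classical (see Cai, 1999). The lower bound is a two-point argument in the spirit of Brown and Low (1996) and Cai and Low (2005). The contribution of this paper is the treatment of the constraint, the simultaneous bounds and their optimality.

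Section 2 contains the construction and the general theorems. Sections 3, 4 and 5 deal with the three observation models, and Section 6 with the lower bound. Section 7 discusses limitations, and Section 8 gathers the proofs.

## 2. A GENERAL STRATEGY

2.1. **Notations.** The norm of $\mathbb L^2(\mathbb R^+)$ is $\|\cdot\|$. Let $\mathcal A$ be the set of functions with $|t|_1:=\sum_j|a_j(t)|<\infty$. Since $\|\varphi_j\|_\infty=\varphi_j(0)=\sqrt2$, each $t\in\mathcal A$ is continuous, with $\|t\|_\infty\le\sqrt2|t|_1$. For $k\ge0$, set

$$I_k=\{j:2^k\le j+1<2^{k+1}\},\quad m_k=2^{k+1}-1,\quad e_k=2^{-k/2}\sum_{j\in I_k}\varphi_j,\quad d_k=e_k(0)=2^{(k+1)/2}.$$

The $e_k$ are orthonormal. With $\theta_k(t)=\langle t,e_k\rangle$, we have

$$t(0)=\sum_{k\ge0}d_k\theta_k(t),\qquad t\in\mathcal A. \tag{2.1}$$

So the constraint involves a single coordinate in each block. For $\gamma\ge0$, put

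$$\|t\|_\gamma^2=\sum_{k\ge0}2^{k\gamma}\sum_{j\in I_k}a_j^2(t),\qquad T_k(t)=\sum_{i\ge k}d_i|\theta_i(t)|.$$

Then $\|t\|_0=\|t\|$, and $\|t\|_\gamma^2$ is within a factor $2^\gamma$ of the usual squared Sobolev-Laguerre norm $\sum_j(j+1)^\gamma a_j^2(t)$.

**Lemma 2.1.** *Let $\gamma>1$, $c_\gamma=(1-2^{1-\gamma})^{-1/2}$ and $\|t\|_\gamma<\infty$. Then*

$$T_k(t)\le\sqrt2\sum_{j+1\ge2^k}|a_j(t)|\le c_\gamma d_k2^{-k\gamma/2}\|t\|_\gamma, \tag{2.2}$$

$$\sqrt2\,|t|_1\le2(1+c_\gamma)\|t\|^{1-1/\gamma}\|t\|_\gamma^{1/\gamma}. \tag{2.3}$$

*If $\gamma<3$, there is a constant $C_\gamma$ such that, for all $x\ge 0$,*

$$|t(x)-t(0)|\le C_\gamma x^{(\gamma-1)/2}\|t\|_\gamma. \tag{2.4}$$

2.2. **Estimation method and assumptions.** We use the two assumptions of Comte and Dion:

**(A1)** $s\in\mathbb L^2(\mathbb R^+)$.

**(A2)** $s\in\mathcal A$ and $s(0)=c$.

The method takes a pilot $\check s\in\mathcal A$, estimates $\widehat\theta_0,\dots,\widehat\theta_K$ of $\theta_0(s),\dots,\theta_K(s)$, and thresholds $0<\sigma_0\le\dots\le\sigma_K$. All may be computed from the same sample.

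*Step 1.* Let $\theta_k^\circ$ be the point of $[\widehat\theta_k-\sigma_k,\widehat\theta_k+\sigma_k]$ nearest to $\theta_k(\check s)$, and set

$$s^\circ=\check s+\sum_{k=0}^K\big(\theta_k^\circ-\theta_k(\check s)\big)e_k,\qquad D=c-s^\circ(0).$$

Let $\widehat\ell$ be the first $k\le K$ such that $|D|\le14d_k\sigma_k$, with $\widehat\ell=K+1$ if there is none. Put $\widehat v=D^2/d_{\widehat\ell}^2$.

*Step 2.* Choose a budget $\rho>0$, possibly depending on the data, and define

$$\widehat k=\min\{k\ge0:D^2\le\rho d_k^2\},\qquad\widetilde s=s^\circ+\frac D{d_{\widehat k}}e_{\widehat k}. \tag{2.5}$$

By construction, $\widetilde s(0)=c$. If $D=0$, we allow $\rho=0$ and read $\widehat v/\rho$ as 0.

Step 1 removes the part of the error at 0 that the data can detect. What remains must mostly come from levels $k\ge\widehat\ell$. A correction at level $\widehat\ell$ or below is therefore no rougher than the error already present, and $\widehat v$ is the squared norm of the correction at level $\widehat\ell$.

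2.3. **Risk bound on the constrained estimator.** Set $h=s-\check s$, $\xi_k=(|\widehat\theta_k-\theta_k(s)|-\sigma_k)_+$ and $|\xi|^2=\sum_{k\le K}\xi_k^2$. Our main result holds for every realization of the data.

**Theorem 2.2.** *(i) Under (A1),*

$$\|\widetilde s-s\|\le\big(\|\check s-s\|^2+|\xi|^2\big)^{1/2}+\sqrt\rho. \tag{2.6}$$

*If moreover $\rho\ge2\widehat v$, then*

$$\|\widetilde s-s\|^2\le\|\check s-s\|^2+2\rho+8\sigma_0^2+3|\xi|^2. \tag{2.7}$$

*(ii) Under (A2), on the event $\{\xi=0\}$, we have for every budget and all $\gamma>1$*

$$\|\widetilde s-s\|_\gamma^2\le\Big[1+9c_\gamma^2\Big(\frac{2\widehat v}\rho\Big)^{\gamma-1}\Big]\|\check s-s\|_\gamma^2+2\rho+8\sigma_0^2, \tag{2.8}$$

*and*

$$\widehat v\le\min_{0\le k\le K}\max\Big\{196\,\sigma_k^2,\ \frac{4T_{k+1}^2(h)}{d_{k+1}^2}\Big\}. \tag{2.9}$$

With $\rho=2\Lambda\widehat v$ and $\Lambda\ge1$, the factor in (2.8) is $1+9c_\gamma^2\Lambda^{1-\gamma}$, which tends to one as $\Lambda$ grows. Since $\widetilde s-s$ vanishes at 0, (2.4) turns (2.8) into a local bound: for $1<\gamma<3$,

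$$|\widetilde s(x)-s(x)|\le C_\gamma x^{(\gamma-1)/2}\|\widetilde s-s\|_\gamma .$$

The second term in (2.9) plays the role of $B_m$. It is balanced against the noise of one coordinate, at a level unrelated to the dimension of the pilot. In (1.1), $B_m$ is balanced against the noise of $m$ coordinates.

2.4. **Oracle inequality.** Let $\widehat{\mathrm{pen}}(m)$, $1\le m\le m_{\max}$, be an observable, positive and nondecreasing penalty, and set

$$\Xi=\max_{m\le m_{\max}}\Big(\|\widehat s_m-s_m\|^2-\tfrac14\widehat{\mathrm{pen}}(m)\Big)_+.$$

**(A3)** $\mathbb E[\widehat{\mathrm{pen}}(m)]\le2\,\mathrm{pen}(m)$ for all $m$, and $\mathbb E[\Xi]\le C_0\log^an/n$.

This follows from conditions (2.14), (2.16) and (2.17) of Comte and Dion when these hold at an arbitrary random dimension. They are written there at one selected dimension, but the proof of (1.1) applies them at another.

Fix $\zeta\ge0$ and let $q(m)=\widehat{\mathrm{pen}}(m)+4\zeta$. For $l\in\mathbb Z$, set

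$$J_l=\{j<m_{\max}:2^{l-1}<q(j+1)\le2^l\},\qquad r_l^2=2^l/4.$$

Writing $\|\widehat a_{J_l}\|$ for the Euclidean norm of $(\widehat a_j)_{j\in J_l}$, we take the pilot

$$\check s=\sum_l\Big(1-\frac{r_l}{\|\widehat a_{J_l}\|}\Big)_+\sum_{j\in J_l}\widehat a_j\varphi_j. \tag{2.10}$$

In Step 1, we take the largest $K$ with $m_K\le m_{\max}$, $\widehat\theta_k=\theta_k(\widehat s_{m_{\max}})$ and $\sigma_k^2=q(m_k)/4$.

**Theorem 2.3.** *Assume (A1) and (A3), and let*

$$R_n=\inf_{m\le m_{\max}}\big\{\|s-s_m\|^2+6\,\mathrm{pen}(m)\big\}+12\zeta+4C_0\frac{\log^an}n.$$

*(i) We have $\mathbb E\|\check s-s\|^2\le R_n$ and, for any deterministic budget,*

$$\big(\mathbb E\|\widetilde s-s\|^2\big)^{1/2}\le\sqrt{R_n}+\sqrt\rho.$$

*(ii) On $\{\Xi\le\zeta\}$, we have $\xi=0$. If $\widehat{\mathrm{pen}}(m)/m$ is nondecreasing, then on this event, for all $\gamma\ge0$ and all $m\le m_{\max}$ with $\widehat{\mathrm{pen}}(m)\ge2\zeta$,*

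$$\|\check s-s\|_\gamma^2\le4^\gamma\big\{\|s-s_m\|_\gamma^2+9m^\gamma\,\widehat{\mathrm{pen}}(m)\big\}.$$

Taking $\zeta=0$ and $\rho=n^{-2}$ gives (1.2), with $C$ depending on $C_0$, $\|s\|$ and a bound on $\mathrm{pen}(1)$. This improves every term inside the infimum in (1.1), and it does not need (A2).

Under (A2), part (ii) and (2.8) give oracle inequalities for $\widetilde s$ in all norms of order $\gamma>1$, with factors depending only on $\gamma$ when $\rho\ge2\widehat v$. For $\zeta>0$, they hold with probability at least $1-C_0\log^an/(n\zeta)$, by Markov's inequality.

2.5. **Empirical thresholds.** In specific models, much smaller thresholds are available. From now on,

$$n\ge16,\qquad u=3\log n/n\le1.$$

Let $Y_1,\dots,Y_n$ be i.i.d., let $K<n$, and let $z_0,\dots,z_K$ be functions with $\|z_k\|_\infty\le b_k$, where $0<b_0\le\dots\le b_K$. Denote by $\overline z_k$ and $\widehat w_k$ the empirical means of $z_k(Y_i)$ and $z_k^2(Y_i)$. Set $w_k=\mathbb E[z_k^2(Y_1)]$ and

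$$\sigma_k=\max_{i\le k}\sqrt{2u\widehat w_i}+4b_ku. \tag{2.11}$$

We always have $\sigma_k\le6b_k$. The next lemma is a standard empirical form of Bernstein's inequality.

**Lemma 2.4.** *On an event $\Omega_n$ of probability at least $1-4n^{-2}$, for all $k\le K$,*

$$|\overline z_k-\mathbb E[z_k(Y_1)]|\le\sigma_k\le\max_{i\le k}\sqrt{2uw_i}+6b_ku.$$

In Sections 3 to 5, the target is the density $f$ of i.i.d. nonnegative variables $X_i$. It satisfies (A2), and the thresholds are given by (2.11).

## 3. DIRECT OBSERVATION MODEL

Here $Y_i=X_i$. We take $z_k=e_k$, $b_k=d_k$, $\widehat\theta_k=\overline z_k$, and the largest $K$ with $2^K\le1/u$. Thus $m_K\ge\lfloor n/(3\log n)\rfloor$.

**Proposition 3.1.** *Let $\check f$ be any estimator with values in $\mathcal S_{m_K}$, and define $\widetilde f$ by (2.5) with $\rho=2\Lambda\widehat v$, $\Lambda\ge1$. Then*

$$\mathbb E\|\widetilde f-f\|^2\le\mathbb E\|\check f-f\|^2+C\Lambda\frac{\log n}n,$$

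*and on $\Omega_n$, for all $\gamma>1$,*

$$\|\widetilde f-f\|_\gamma^2\le(1+9c_\gamma^2\Lambda^{1-\gamma})\|\check f-f\|_\gamma^2+C\Lambda\frac{\log n}n.$$

*The constant $C$ depends only on a bound on $|f|_1$.*

Any oracle inequality for such a pilot thus passes to $\widetilde f$ with the same leading constant.

Assumption (A3) holds in this model with $\widehat{\mathrm{pen}}(m)=\mathrm{pen}(m)=48m/n$, $m_{\max}=m_K$ and $a=0$. Indeed, if $\|f\|_\infty\le F$, Talagrand's inequality (Comte and Dion, Theorem A.1, with $\alpha=1$, $H^2=2m/n$, $M^2=2m$, $v=F$) gives for $m\le n$, with numerical constants $C,C'>0$,

$$\mathbb E\Big(\|\widehat f_m-f_m\|^2-\frac{12m}n\Big)_+\le\frac Cn\Big(Fe^{-m/(3F)}+e^{-C'\sqrt n}\Big).$$

We can now show that the gain over (1.1) may be a power of $n$, even against the best choice of $m$.

**Proposition 3.2.** *Let $f(x)=(1-1/n)e^{-x}+e^{-nx}$ and $c=f(0)$. The estimators of Comte and Dion satisfy*

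$$\inf_{m\ge1}\mathbb E\|\overline f_m-f\|^2\ge\frac{n^{-2/3}}{162}-\frac4n.$$

*The estimator of Proposition 3.1, with $\Lambda=1$ and the pilot (2.10) for the above penalty and $\zeta=0$, has risk at most $C\log n/n$, where $C$ is numerical.*

## 4. MULTIPLICATIVE NOISE MODEL

We observe $Y_i=X_iU_i$, where the $U_i$ are i.i.d. uniform on $[0,1]$ and independent of the $X_i$ (Vardi, 1989). As in Belomestny *et al.* (2016), estimation relies on the identity $\mathbb E[(yt)'(Y_1)]=\mathbb E[t(X_1)]$ for $t\in\mathcal S_m$, which follows by integrating over $U_1$.

Differentiation amplifies the noise at the edges of the blocks $I_k$, so we use a tapered version of the correction. Let $\omega(x)=\min\{1,(2-x)_+\}$ and

$$\Phi_k=\sqrt2\sum_{j\ge0}\omega\Big(\frac{j+1}{2^k}\Big)\varphi_j,\qquad z_k=\frac{(y\Phi_k)'}{d_k},\qquad b_k=2d_k.$$

Keep $K$ as in Section 3, and set $\Delta=c-\check f(0)$. Let $\widehat k$ be the first $k\le K$ such that

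$$\big|\Delta+\langle\check f,\Phi_k\rangle-d_k\overline z_k\big|\le|\Delta|/4+d_k\sigma_k, \tag{4.1}$$

with $\widehat k=K+1$ if there is none. The estimator is $\widetilde f=\check f+\Delta\,\Phi_{\widehat k}/\Phi_{\widehat k}(0)$.

**Proposition 4.1.** *For any estimator $\check f$ with values in $\mathcal S_{m_K}$, we have $\widetilde f(0)=c$ and*

$$\mathbb E\|\widetilde f-f\|^2\le\mathbb E\|\check f-f\|^2+C\frac{\log^2n}n,$$

*where $C$ depends only on a bound on $|f|_1$. On $\Omega_n$, for all $\gamma>1$,*

$$\|\widetilde f-f\|_\gamma\le\big(1+2^{(\gamma+3)/2}c_\gamma\big)\|\check f-f\|_\gamma.$$

*If the density $f_Y$ of $Y_1$ is bounded, $\log^2n$ can be replaced by $\log n$, with $C$ depending also on $\|f_Y\|_\infty$.*

No moment condition on $X_1$ is required.

## 5. CONVOLUTION MODEL

We observe $Y_i=X_i+V_i$, a model studied in the Laguerre basis by Mabon (2017). The $V_i$ are i.i.d. and independent of the $X_i$, with known density $g(y)=\nu^py^{p-1}e^{-\nu y}/(p-1)!$, where $p\ge1$ is an integer. With $\partial=d/dy$, we take

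$$z_k=(1-\partial/\nu)^pe_k,\qquad b_k=d_k(1+2^{k+2}/\nu)^p,\qquad\widehat\theta_k=\overline z_k,$$

and the largest $K$ with $2^{K(p+1)}\le1/u$.

**Proposition 5.1.** *Let $\alpha>1$, let $\check f$ be any estimator with values in $\mathcal A$, and define $\widetilde f$ by (2.5) with $\rho=2\Lambda\widehat v$, $\Lambda\ge1$. On $\Omega_n$, we have $\xi=0$ and $\sigma_k^2\le C2^{kp}u$ for $k\le K$. On the same event, for all $\gamma>1$,*

$$\|\widetilde f-f\|^2\le\|\check f-f\|^2+\Lambda\varepsilon_n,\qquad\|\widetilde f-f\|_\gamma^2\le(1+9c_\gamma^2\Lambda^{1-\gamma})\|\check f-f\|_\gamma^2+\Lambda\varepsilon_n,$$

*where*

$$\varepsilon_n=C\big(1+\|\check f-f\|_\alpha^2\big)\Big(\frac{\log n}n\Big)^{\alpha/(\alpha+p)}$$

*and $C$ depends only on $p$, $\nu$, $\alpha$ and a bound on $|f|_1$.*

For comparison, the variance order $m^{2p}/n$ used by Comte and Dion leads to the much slower rate $n^{-\alpha/(\alpha+2p)}$ on a ball of order $\alpha$.

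## 6. LOWER BOUND

Let $G(\lambda)$ equal $1$, $\log\lambda$ and $\lambda^p$ in the direct, multiplicative and convolution models respectively. In the first two, set $p=0$ and $\nu=1$.

**Theorem 6.1.** *Fix one of the three models and $\gamma>1$. There is $\kappa>0$, depending only on these, with the following property. Let $A\ge1$, $\varepsilon>0$, $\lambda\ge4\max(1,\nu)$ and $v=uG(\lambda)$, and assume $\lambda v\le1$. Put $M=\max\{1,1/\varepsilon,A^{1/(\gamma-1)}/\kappa\}$.*

*There are densities $f^{(0)}\in\mathcal S_2$ and $f^{(1)},f^{(2)}\in\mathcal A$, with $f^{(i)}(0)=1$ and $|f^{(i)}-f^{(0)}|_1^2\le\lambda v$ for $i=1,2$, such that*

$$\|f^{(1)}-f^{(0)}\|_\gamma^2\le\lambda^\gamma v,\qquad\|f^{(2)}-f^{(0)}\|_\gamma^2\le M^{\gamma-1}\lambda^\gamma v,\qquad\|f^{(2)}-f^{(0)}\|^2\le\varepsilon v,$$

*and such that every estimator $f^*\in\mathcal A$ with $f^*(0)=1$ and*

$$\mathbb P_{f^{(1)}}\big(\|f^*-f^{(1)}\|_\gamma^2\le A\lambda^\gamma v\big)\ge1-\frac1n \tag{6.1}$$

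*satisfies*

$$\mathbb P_{f^{(2)}}\big(\|f^*-f^{(2)}\|^2\ge\kappa A^{-1/(\gamma-1)}v\big)\ge\frac12.$$

Consider any correction method which guarantees $\|f^*-f\|_\gamma^2\le(A/2)(\|\check f-f\|_\gamma^2+v)$ with probability $1-1/n$, for just one $\gamma>1$. Applied to the deterministic pilot $f^{(0)}$, it satisfies (6.1). For fixed $A$ and small $\varepsilon$, it therefore increases the squared loss at $f^{(2)}$ by a constant times $v$, both in expectation and with probability $1/2$.

For large $n$, take $\lambda=\sqrt n$ in the first two models. This gives the orders $\log n/n$ and $\log^2n/n$. In the third, take $\gamma=\alpha$ and $\lambda=u^{-1/(\alpha+p)}$. Then $\lambda^\alpha v=1$, so both pilot errors are bounded in $\|\cdot\|_\alpha$, and $v=u^{\alpha/(\alpha+p)}$. The remainders of Propositions 3.1, 4.1 and 5.1 thus have optimal order.

The exponent $\gamma-1$ in (2.8) is also optimal for small budgets. Indeed, in the direct and convolution models with the pilot $f^{(0)}$, (2.9) at $k=\lfloor\log_2\lambda\rfloor$ gives $\widehat v\le Cv$ on $\Omega_n$ under both targets. The budget $\rho=A^{-1/(\gamma-1)}v$ then yields a factor of order $A$ in (2.8), which matches Theorem 6.1 for all $A\ge1$.

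## 7. CONCLUDING REMARKS

The term $B_m$ in (1.1) comes from using a single dimension both to estimate $s$ and to impose the constraint. Once the two tasks are separated, the cost of the constraint is that of a one-dimensional problem.

Theorems 2.2 and 2.3 cover survival functions as well as densities, but the optimal prices are established for densities only. The lower bound concerns $c=1$, and Proposition 4.1 shows that the price can be smaller when $f_Y$ is bounded, which forces $c=0$. In the multiplicative model, our Sobolev factor is bounded but not close to one. Finally, the correction does not enforce positivity or unit mass.

## 8. PROOFS

8.1. **Proof of Lemma 2.1.** Let $t_i=(\sum_{j\in I_i}a_j^2(t))^{1/2}$. By the Cauchy-Schwarz inequality,

$$d_i|\theta_i(t)|\le\sqrt2\sum_{j\in I_i}|a_j(t)|\le d_it_i,\qquad\sum_{i\ge k}d_it_i\le\Big(2\sum_{i\ge k}2^{i(1-\gamma)}\Big)^{1/2}\|t\|_\gamma.$$

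This is (2.2). As $\sum_{i<k}d_i^2\le d_k^2$, we also get

$$\sqrt2|t|_1\le d_k\big(\|t\|+c_\gamma2^{-k\gamma/2}\|t\|_\gamma\big).$$

For $t\ne0$, choosing $2^k\in[R,2R)$ with $R=(\|t\|_\gamma/\|t\|)^{2/\gamma}\ge1$ gives (2.3).

Finally, $\varphi_j'=-\varphi_j-2\sum_{i<j}\varphi_i$ implies $|\varphi_j(x)-\varphi_j(0)|\le4\sqrt2\min(1,2^kx)$ for $j\in I_k$. Hence

$$|t(x)-t(0)|^2\le32\|t\|_\gamma^2\sum_k2^{k(1-\gamma)}\min(1,2^kx)^2.$$

Splitting the sum at $2^k=1/x$ gives (2.4). $\square$

8.2. **Proof of Theorem 2.2.** Put $\eta_k=\theta_k(s-s^\circ)$ and $\tau=D/d_{\widehat k}$, so that $\tau^2\le\rho$. For $k>K$, $\eta_k=\theta_k(h)$.

For $k\le K$, the distance from $\theta_k(s)$ to the interval of Step 1 is $\xi_k$. Either $\theta_k^\circ$ lies between $\theta_k(\check s)$ and $\theta_k(s)$, or it is the point of the interval nearest to $\theta_k(s)$. As the interval has length $2\sigma_k$,

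$$|\eta_k|\le\max(|\theta_k(h)|,\xi_k),\qquad|\eta_k|\le2\sigma_k+\xi_k. \tag{8.1}$$

Since $e_k$ is a unit vector of the $k$-th block, for every $\gamma\ge0$ with $\|h\|_\gamma<\infty$,

$$\|s^\circ-s\|_\gamma^2=\|h\|_\gamma^2+\sum_{k\le K}2^{k\gamma}\big(\eta_k^2-\theta_k^2(h)\big)\le\|h\|_\gamma^2+\sum_{k\le K}2^{k\gamma}\xi_k^2, \tag{8.2}$$

$$\|\widetilde s-s\|_\gamma^2=\|s^\circ-s\|_\gamma^2+2^{\widehat k\gamma}(\tau^2-2\tau\eta_{\widehat k}). \tag{8.3}$$

If $D=0$, all the claims follow from (8.2), so we assume $D\neq0$.

*Proof of (i).* Inequality (2.6) follows from (8.2) and the triangle inequality.

Let $\rho\ge2\widehat v$. Since $d_k^2=2d_{k-1}^2$, we have $\widehat k\le(\widehat\ell-1)_+\le K$. If $\widehat k<\widehat\ell$, the definition of $\widehat\ell$ gives $2\sigma_{\widehat k}<|\tau|/7$. By (8.1),

$$\tau^2-2\tau\eta_{\widehat k}\le\tfrac97\tau^2+2|\tau|\xi_{\widehat k}\le2\tau^2+2\xi_{\widehat k}^2.$$

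Otherwise $\widehat k=0$, and $\tau^2-2\tau\eta_0\le2\tau^2+(2\sigma_0+\xi_0)^2$. In both cases,

$$\tau^2-2\tau\eta_{\widehat k}\le2\tau^2+2\xi_{\widehat k}^2+8\sigma_0^2\mathbb 1_{\widehat k=0}. \tag{8.4}$$

With (8.2) and (8.3), this proves (2.7).

*Proof of (ii).* The main point is that

$$|D|\le2T_{\widehat\ell}(h). \tag{8.5}$$

By (A2) and (2.1), $D=\sum_id_i\eta_i$. As $\xi=0$, we have $|\eta_i|\le|\theta_i(h)|$ for all $i$, which settles the case $\widehat\ell=0$. If $\widehat\ell\ge1$, let $k=\widehat\ell-1$. Then $|D|>14d_k\sigma_k$, and

$$\sum_{i\le k}d_i|\eta_i|\le\frac{2d_k\sigma_k}{1-2^{-1/2}}\le7d_k\sigma_k<\frac{|D|}2.$$

The terms $i\ge\widehat\ell$ therefore contribute at least $|D|/2$, and (8.5) follows.

Fix $k\le K$. If $\widehat\ell\le k$, then $\widehat v\le196\sigma_{\widehat\ell}^2\le196\sigma_k^2$. If $\widehat\ell>k$, then (8.5) and the monotonicity of $T_i(h)/d_i$ give $\widehat v\le4T_{k+1}^2(h)/d_{k+1}^2$. This is (2.9).

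For (2.8), we may assume $\|h\|_\gamma<\infty$. Set $\beta=2\widehat v/\rho$ and $N=2^{\widehat k\gamma}\tau^2$. By (8.5) and (2.2),

$$2^{\widehat\ell\gamma}\,\widehat v\le4c_\gamma^2\|h\|_\gamma^2.$$

If $\widehat k=0$, then $N\le\rho$. If $\widehat k\ge1$, minimality gives $\rho d_{\widehat k}^2/2<D^2=\widehat vd_{\widehat\ell}^2$, that is, $2^{\widehat k-\widehat\ell}<\beta$. Since $N=2^{(\widehat k-\widehat\ell)(\gamma-1)}2^{\widehat\ell\gamma}\widehat v$, in both cases

$$N\le4c_\gamma^2\beta^{\gamma-1}\|h\|_\gamma^2+\rho. \tag{8.6}$$

If $\beta\le1$, then (8.2)-(8.4) give $\|\widetilde s-s\|_\gamma^2\le\|h\|_\gamma^2+2N+8\sigma_0^2$. If $\beta>1$, then

$$\|\widetilde s-s\|_\gamma^2\le2\|h\|_\gamma^2+2N\le(1+c_\gamma^2\beta^{\gamma-1})\|h\|_\gamma^2+2N.$$

Inserting (8.6) proves (2.8). $\square$

8.3. **Proof of Theorem 2.3.** We use two elementary facts. First, if $P$ is the Euclidean projection on a closed convex set, then for every vector $x$,

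$$\|P0-x\|^2\le\|x\|^2+\|Px-x\|^2. \tag{8.7}$$

Indeed, $\langle P0,Px\rangle\ge\|P0\|^2$, so that $\|P0-x\|^2-\|x\|^2\le-\|P0\|^2+2\|P0\|\|Px-x\|$.

Second, for finite nonnegative sequences $(x_i)$, $(y_i)$ and $E\ge0$,

$$\Big(\sum_{i\le l}x_i^2\le y_l^2+E\ \text{ for all }l\Big)\quad\Longrightarrow\quad\sum_i(x_i-y_i)_+^2\le E. \tag{8.8}$$

Indeed, if $l$ is the last index with $x_l>y_l$, the sum on the right is at most $\sum_{i\le l}x_i^2-y_l^2$.

Let $E=(\Xi-\zeta)_+$. For nonempty $J_l$, put $M_l=1+\max J_l$. The definitions give

$$\|\widehat s_{M_l}-s_{M_l}\|^2\le r_l^2+E,\qquad\sum_{i\le k}(\widehat\theta_i-\theta_i(s))^2\le\|\widehat s_{m_k}-s_{m_k}\|^2\le\sigma_k^2+E. \tag{8.9}$$

By (8.8), $|\xi|^2\le E$.

Fix $m$, and let $l$ be such that $m-1\in J_l$. Then $2^l<2q(m)$. On $J_i$, the coefficient vector of $\check s$ is the projection of 0 on the ball with centre $\widehat a_{J_i}$ and radius $r_i$. Therefore

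$$\sum_{j<M_l}a_j^2(h)\le2\sum_{i\le l}r_i^2+2\|\widehat s_{M_l}-s_{M_l}\|^2\le6r_l^2+2E\le3q(m)+2E. \tag{8.10}$$

On the later blocks, (8.7), (8.8) and (8.9) give $\sum_{j\ge M_l}a_j^2(h)\le\|s-s_m\|^2+E$. Hence

$$\|h\|^2+|\xi|^2\le\|s-s_m\|^2+3\,\widehat{\mathrm{pen}}(m)+12\zeta+4\Xi.$$

Part (i) follows from (A3), (2.6) and Minkowski's inequality.

In part (ii), $E=0$, so $\xi=0$. For $m\le m'\le m_{\max}/4$,

$$q(4m')\ge4\,\widehat{\mathrm{pen}}(m')+4\zeta\ge2q(m').$$

So any block $J_i$ containing $m'-1$, with $m'\ge m$, has $M_i<4m'$. By (8.10) and $q(m)\le3\,\widehat{\mathrm{pen}}(m)$, the indices $j<M_l$ contribute at most $9(4m)^\gamma\widehat{\mathrm{pen}}(m)$ to $\|h\|_\gamma^2$.

On each later block $J_i$, the weights $2^{k\gamma}$ vary by a factor at most $4^\gamma$, and $\sum_{J_i}a_j^2(h)\le\sum_{J_i}a_j^2(s)$ by (8.7). The indices $j\ge M_l$ thus contribute at most $4^\gamma\|s-s_m\|_\gamma^2$. $\square$

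8.4. **Proof of Lemma 2.4.** Fix $k$, drop the index and rescale so that $b=1$. By Theorem A.1, outside an event of probability $4n^{-3}$,

$$|\overline z-\mathbb E[z(Y_1)]|\le\sqrt{2wu}+2u/3,\qquad|\widehat w-w|\le\sqrt{2wu}+u/3.$$

The second inequality gives $\sqrt{\widehat w}\le\sqrt w+\sqrt u$. It also gives $(\sqrt w-\sqrt{u/2})^2\le\widehat w+5u/6$, so that $\sqrt w\le\sqrt{\widehat w}+2\sqrt u$. Hence

$$|\overline z-\mathbb E[z(Y_1)]|\le\sqrt{2u\widehat w}+4u,\qquad\sqrt{2u\widehat w}\le\sqrt{2uw}+2u.$$

A union bound over $k$ and the monotonicity of $b_k$ conclude. $\square$

8.5. **Proof of Proposition 3.1.** We have $w_k\le\|f\|_\infty\le\sqrt2|f|_1$ and $d_K^2\le2/u<d_{K+1}^2$. On $\Omega_n$, Lemma 2.4 gives $\xi=0$ and $\sigma_K^2\le Cu$. Since $T_{K+1}(h)=T_{K+1}(f)\le\sqrt2|f|_1$, (2.9) at $k=K$ gives $\widehat v\le Cu$. The Sobolev bound now follows from (2.8).

On the whole probability space, $\sigma_k\le6d_k$, $\xi_k\le2d_k$ and $|\theta_k^\circ|\le7d_k$. Thus $|D|\le|c|+7d_{K+1}^2$. As $\widehat v\le\max(196\sigma_K^2,D^2/d_{K+1}^2)$, the sum $\widehat v+\sigma_0^2+|\xi|^2$ never exceeds $C/u$. Its expectation is at most $Cu+4C/(un^2)\le C'u$, and (2.7) concludes. $\square$

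8.6. **Proof of Proposition 3.2.** Proposition 2.2 of Comte and Dion states that, under (A2),

$$\mathbb E\|\overline f_m-f\|^2=\mathbb E\|\widehat f_m-f\|^2+B_m-\frac1m\mathrm{Var}\Big(\sum_{j<m}\widehat a_j\Big),$$

where here $\widehat a_j=n^{-1}\sum_i\varphi_j(X_i)$. The subtracted term is at most $\|f\|_\infty/n\le2/n$, and $\|f\|^2\le2$. Therefore

$$\mathbb E\|\overline f_m-f\|^2\ge B_m+\frac1n\sum_{j<m}\mathbb E[\varphi_j^2(X_1)]-\frac4n.$$

With $r=(n-1)/(n+1)$, the coefficients of $e^{-nx}$ are $\sqrt2r^j/(n+1)$. So $B_m=r^{2m}/(2m)$, which is at least $1/(162m)$ for $m\le n$, because $r^n\ge1/9$.

The generating function of the Laguerre polynomials gives

$$\sum_{i,j}x^iz^j\int_0^\infty e^{-2y}L_i(y)L_j(y)\,dy=\frac1{2-x-z}.$$

As $f(x)\ge e^{-2x}/2$, we deduce

$$\mathbb E[\varphi_j^2(X_1)]\ge\frac14\binom{2j}j4^{-j}\ge\frac1{8\sqrt{j+1}}.$$

The sum over $j<m$ is at least $\sqrt m/8$. The lower bound follows by separating the cases $m\le n^{2/3}$ and $m>n^{2/3}$.

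For the upper bound, note that $\|f-f_1\|^2\le1/(2n)$. Theorem 2.3(i) with $m=1$ shows that the pilot has risk at most $C/n$. All coefficients of $f$ are nonnegative, so $|f|_1=c/\sqrt2\le\sqrt2$, and Proposition 3.1 applies with a numerical constant. $\square$

8.7. **Proof of Proposition 4.1.** Put $g_0=0$ and $g_m=m(\varphi_{m-1}+\varphi_m)/2$. Formula (4.2) of Comte and Dion reads $(y\varphi_j)'=g_{j+1}-g_j$. Summation by parts gives

$$z_k=\frac{\sqrt2}{2^kd_k}\sum_{m=2^k}^{2^{k+1}-1}g_m,$$

so that $\|z_k\|\le2$ and $\|z_k\|_\infty\le2d_k$. Moreover,

$$f_Y(y)=\int_y^\infty\frac{f(x)}x\,dx\le1+\|f\|_\infty\log_+(1/y).$$

Hence

$$w_k\le4f_Y(2^{-k})+4d_k^2\,\mathbb P(Y_1\le2^{-k})\le C(k+1).$$

By Lemma 2.4, $\sigma_K^2\le Cu\log n$ on $\Omega_n$. If $f_Y$ is bounded, then $w_k\le4\|f_Y\|_\infty$, and $\sigma_K^2\le Cu$ on $\Omega_n$.

Let $N_k=\Phi_k(0)$. We have $N_k\ge d_k^2$ and $\|\Phi_k\|^2\le N_k$. With $h=f-\check f$, put $\delta_k=\Delta-\langle h,\Phi_k\rangle$. Since $\Delta=h(0)$,

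$$|\delta_k|\le\sqrt2\sum_{j+1>2^k}|a_j(h)|. \tag{8.11}$$

Expanding the square gives

$$\|\widetilde f-f\|^2-\|h\|^2\le(2\Delta\delta_{\widehat k}-\Delta^2)/N_{\widehat k}. \tag{8.12}$$

Set $x_k=|\overline z_k-\mathbb E[z_k(Y_1)]|$. The left-hand side of (4.1) differs from $|\delta_k|$ by at most $d_kx_k$. If $\widehat k=k\le K$, then $|\delta_k|\le|\Delta|/4+d_k(\sigma_k+x_k)$, and the right-hand side of (8.12) is at most

$$\frac{2|\Delta|d_k(\sigma_k+x_k)-\Delta^2/2}{N_k}\le2(\sigma_k+x_k)^2.$$

This is at most $8\sigma_K^2$ on $\Omega_n$, and at most $C/u$ everywhere. If $\widehat k=K+1$, the right-hand side of (8.12) is at most $\delta_{K+1}^2/d_{K+1}^2\le|f|_1^2u$, by (8.11) and $\check f\in\mathcal S_{m_K}$. Taking expectations gives the $\mathbb L^2$ bounds.

On $\Omega_n$, if $\widehat k\ge1$, the failure of (4.1) at $\widehat k-1$ implies $|\Delta|\le4|\delta_{\widehat k-1}|$. By (8.11) and (2.2),

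$$|\Delta|\le2^{(\gamma+3)/2}c_\gamma d_{\widehat k}2^{-\widehat k\gamma/2}\|h\|_\gamma.$$

For $\widehat k=0$, the same bound follows directly from (2.2). Since $\Phi_k\in\mathcal S_{m_k}$, we have $\|\widetilde f-\check f\|_\gamma\le2^{\widehat k\gamma/2}|\Delta|/d_{\widehat k}$, and the triangle inequality concludes. $\square$

8.8. **Proof of Proposition 5.1.** If $V$ is exponential with rate $\nu$ and $t\in\mathcal S_m$, integration by parts gives $\mathbb E[(t-t'/\nu)(x+V)]=t(x)$. Iterating $p$ times yields $\mathbb E[z_k(Y_1)]=\theta_k(f)$.

Let $\mathcal D=\partial+1$. Then

$$z_k=\sum_{i=0}^p\binom pi(1+1/\nu)^{p-i}(-\nu)^{-i}\mathcal D^ie_k,\qquad\mathcal D^i\varphi_j(y)=\sqrt2(-2)^ie^{-y}L_{j-i}^{(i)}(2y).$$

Here $L_l^{(i)}$ is the generalized Laguerre polynomial, taken as 0 for $l<0$. From Abramowitz and Stegun (1966, Chapter 22),

$$|L_l^{(i)}(y)|\le\binom{l+i}ie^{y/2},\qquad\int_0^\infty y^ie^{-y}L_l^{(i)}(y)L_{l'}^{(i)}(y)\,dy=\frac{(l+i)!}{l!}\mathbb 1_{l=l'}.$$

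With $j^*=\max I_k$, these give $\|\mathcal D^ie_k\|_\infty\le d_k(2j^*)^i$ and $\int y^i(\mathcal D^ie_k)^2dy\le(2j^*)^i$. The first bound shows that $\|z_k\|_\infty\le b_k$. For $0\le i\le p$, the density of $Y_1$ satisfies

$$f_Y(y)\le\|f\|_\infty\mathbb P(V_1\le y)\le\|f\|_\infty\min\{1,(\nu y)^p\}\le\|f\|_\infty(\nu y)^i.$$

The second bound then gives $w_k\le C2^{kp}$. For $k\le K$, we also have $b_k^2u^2\le C2^{k(2p+1)}u^2\le C2^{kp}u$. By Lemma 2.4, $\xi=0$ and $\sigma_k^2\le C2^{kp}u$ on $\Omega_n$.

Let $k$ be the largest integer with $2^k\le u^{-1/(\alpha+p)}$. Then $k\le K$, and (2.9) and (2.2) give

$$\widehat v\le C\max\{2^{kp}u,\ 2^{-k\alpha}\|h\|_\alpha^2\}\le C'(1+\|h\|_\alpha^2)u^{\alpha/(\alpha+p)}.$$

It remains to apply (2.7) and (2.8). $\square$

8.9. **Proof of Theorem 6.1.** Constants $C$ depend only on $\gamma$ and the model.

*The perturbation.* For $\lambda\ge4\max(1,\nu)$, set

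$$\psi_\lambda=\partial(\partial+\nu)^p\Big[\frac{y^{p+1}e^{-\lambda y}}{(p+1)!}\Big].$$

Then $\psi_\lambda(0)=1$. Its Laplace transform is $z(z+\nu)^p/(z+\lambda)^{p+2}$, so $\int\psi_\lambda=0$. Moreover, $\psi_\lambda(y)=P_\lambda(\lambda y)e^{-\lambda y}$ for a polynomial $P_\lambda$ whose degree and coefficients are bounded in $\lambda$. In particular, $|\psi_\lambda(y)|\le Ce^{-y}$.

The operator $\mathcal Lt=-(yt')'+yt$ is symmetric on polynomials times decaying exponentials, and $\mathcal L\varphi_j=(2j+1)\varphi_j$. For each integer $i\ge0$, the function $\lambda^{-i}\mathcal L^i\psi_\lambda$ has the same form as $\psi_\lambda$. Hence

$$\sum_j(2j+1)^{2i}a_j^2(\psi_\lambda)=\|\mathcal L^i\psi_\lambda\|^2\le C_i\lambda^{2i-1}.$$

Hölder's inequality and (2.3) give

$$\|\psi_\lambda\|^2\le C/\lambda,\qquad\|\psi_\lambda\|_\gamma^2\le C\lambda^{\gamma-1},\qquad|\psi_\lambda|_1\le C. \tag{8.13}$$

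*Its effect on the observations.* Let $Q$ be the positive linear map sending the density of $X_1$ to that of $Y_1$, and let $\phi(y)=e^{-y}$. We claim that

$$\int_0^\infty\frac{(Q\psi_\lambda)^2}{Q\phi}\le\frac C{\lambda G(\lambda)}. \tag{8.14}$$

In the direct and convolution models, Laplace transforms give the identity below, and the inequality comes from bounding the exponentials in $Q\phi$:

$$Q\psi_\lambda(y)=\frac{(\nu y)^p}{p!}\Big(1-\frac{\lambda y}{p+1}\Big)e^{-\lambda y},\qquad Q\phi(y)\ge\frac{(\nu y)^p}{p!}e^{-\max(1,\nu)y}.$$

The integral in (8.14) is then at most $C\int y^p(1+\lambda y)^2e^{-\lambda y}dy\le C'\lambda^{-p-1}$.

In the multiplicative model, $Q\phi(y)=E_1(y):=\int_y^\infty x^{-1}e^{-x}dx$ and $Q\psi_\lambda(y)=E_1(\lambda y)-e^{-\lambda y}$. For $y\le\lambda^{-1/2}$, we have $E_1(y)\ge\log\lambda/(2e)$. As $\|Q\psi_\lambda\|^2\le C/\lambda$, this range contributes at most $C/(\lambda\log\lambda)$. For $y>\lambda^{-1/2}$, we have $|Q\psi_\lambda(y)|\le e^{-\lambda y}$ and $E_1(y)\ge e^{-2y}\log2$. This range contributes at most $Ce^{-\sqrt\lambda}/\lambda$, and (8.14) follows.

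*The hypotheses.* Let $\Delta=(\delta\lambda v)^{1/2}\le\sqrt\delta$, where $\delta$ is a small constant. For any $M\ge1$, define

$$f^{(0)}(y)=(1-\Delta+\Delta y)e^{-y},\qquad f^{(1)}=f^{(0)}+\Delta\psi_\lambda,\qquad f^{(2)}=f^{(0)}+\Delta\psi_{M\lambda}.$$

For $\delta$ small enough, independently of $M$, these are densities bounded below by $\phi/2$, and $f^{(1)}(0)=f^{(2)}(0)=1$. By (8.13), they satisfy the stated bounds on $|\cdot|_1$ and $\|\cdot\|_\gamma$, and $\|f^{(2)}-f^{(0)}\|^2\le v/M$.

Since $\lambda G(\lambda)$ is increasing, (8.14) gives

$$\chi^2:=\int\frac{(Qf^{(2)}-Qf^{(1)})^2}{Qf^{(1)}}\le\frac{C\Delta^2}{\lambda G(\lambda)}=C\delta u.$$

We reduce $\delta$ so that $n\chi^2\le(\log n)/2$. Let $\mathcal E$ be the event in (6.1). By the Cauchy-Schwarz inequality,

$$\mathbb P_{f^{(2)}}(\mathcal E^c)\le\big[(1+\chi^2)^n\,\mathbb P_{f^{(1)}}(\mathcal E^c)\big]^{1/2}\le n^{-1/4}\le\tfrac12.$$

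*Conclusion.* On $\mathcal E$, the function $t=f^*-f^{(0)}$ satisfies $t(0)=\Delta$ and $\|t\|_\gamma^2\le4A\lambda^\gamma v$. By (2.3),

$$\delta\lambda v=\Delta^2\le C\|t\|^{2(1-1/\gamma)}A^{1/\gamma}\lambda v^{1/\gamma}.$$

Thus $\|t\|^2\ge4\kappa A^{-1/(\gamma-1)}v$, where $\kappa>0$ depends only on $\gamma$ and the model. For the value of $M$ in the statement,

$$\|f^{(2)}-f^{(0)}\|^2\le\min\{\varepsilon,\kappa A^{-1/(\gamma-1)}\}\,v.$$

The triangle inequality gives $\|f^*-f^{(2)}\|^2\ge\kappa A^{-1/(\gamma-1)}v$ on $\mathcal E$. $\square$

## APPENDIX A. BERNSTEIN'S INEQUALITY

We use the following form, see Massart (2007, Chapter 2).

**Theorem A.1.** *Let $W_1,\dots,W_n$ be i.i.d., with $|W_1-\mathbb E[W_1]|\le b$ and $\mathrm{Var}(W_1)\le w$. For all $u>0$,*

$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nW_i-\mathbb E[W_1]\Big|>\sqrt{2wu}+\frac{bu}3\Big)\le2e^{-nu}.$$
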